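\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\rve}{\mathbf{e}}
\newcommand{\rvp}{\mathbf{p}}
\newcommand{\rvv}{\mathbf{v}}
\newcommand{\rvw}{\mathbf{w}}
\newcommand{\rvx}{\mathbf{x}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]

\title{Asymmetric Mean Square Error for Learning with Noisy Labels:\\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss function is asymmetric if its weighted sum over the labels is minimized only at the one-hot vector of the heaviest label. Such losses resist label noise. Wang et al.\ (ICCV 2025) determined exactly when the loss $\frac1K\|a\rve_y-\rvp\|_q^q$, which includes their Asymmetric Mean Square Error (AMSE), is asymmetric. Their proof relies on suprema of ratios in one and two variables, Cauchy's mean value theorem, and a lemma from earlier work. We give a proof of a few lines that needs none of these. For $q\le1$ the weighted loss is concave, so it suffices to compare its values at the vertices of the simplex. For $q>1$ it is strictly convex, so its gradient at one vertex settles necessity and sufficiency together. The proof covers all $q>0$, all $a\ge1$ and any number of classes. It also gives the best linear lower bound on the excess weighted loss.
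\end{abstract}

\section{Introduction}
\label{sec:intro}

Training labels are often wrong, and a classifier that fits them closely inherits their errors. One remedy is to choose a loss whose minimizer does not move when the labels are corrupted. Symmetric losses, such as Mean Absolute Error (MAE), have this property under suitable assumptions \cite{Ghosh}, but they tend to underfit. Ma et al.\ \cite{APL} improved their fit with the Active Passive Loss (APL). It adds an \emph{active} loss, which rewards probability on the given label, to a \emph{passive} loss, which also penalizes probability on other labels.

Zhou et al.\ \cite{ALF} introduced asymmetric losses and constructed active examples. Wang et al.\ \cite{JAL} then found a passive example, the Asymmetric Mean Square Error (AMSE), and used it in APL to form the Joint Asymmetric Loss (JAL). Their main theorem \cite[Theorem~4.1]{JAL} is a necessary and sufficient condition for AMSE, with a general exponent $q$, to be asymmetric. Its proof moves probability between pairs of classes and searches for the least favorable move.

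In this paper, we show that this search can be avoided. As a function of the whole prediction vector, the weighted loss is either concave or convex, and in both cases a computation at the vertices decides the question. Our contributions are the following:
\begin{itemize}
\item We prove the theorem of \cite{JAL} at full strength from Jensen's inequality and the tangent plane inequality. Uniqueness of the minimizer and all boundary cases are included, and no result on robust losses is used.
\item From the same two inequalities, we obtain the optimal constant in a linear lower bound on the excess weighted loss.
\end{itemize}

\section{Related Work}
\label{sec:related}

The theorem proved here is due to Wang et al.\ \cite{JAL}, and theirs is the only earlier proof of the full statement that we know. It follows the method of Zhou et al.\ \cite{ALF}, who studied active losses through the asymmetry ratio, an infimum over transfers of probability between two classes. Their Asymmetric Unhinged Loss (AUL) is, up to scaling and a constant, the active part of the loss considered here. Its analysis already splits at exponent $1$. The work on Variation-Bounded Loss (VBL) \cite{VBL} showed that a decreasing active loss is asymmetric if it is concave or if its slope varies little enough. Hu and Ma \cite{HuMa} gave sufficient derivative conditions for losses whose target and non-target terms come from one base function. These two works also argue by pairwise transfers, and AMSE is in general not of either form.

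Our tools are classical. They are the principle that a concave function on a polytope is minimized at a vertex \cite{Rockafellar}, and the first-order optimality test on a simplex \cite{Bertsekas}. Martins and Astudillo \cite{sparsemax} characterized when sparsemax, the Euclidean projection onto the simplex, is one-hot. As explained in Section~\ref{sec:amse}, their criterion is equivalent to the case $q=2$. Blondel et al.\ \cite{FY} computed the margins of Fenchel--Young losses from a gradient at a vertex, which is the device we use for $q>1$. Our contribution is the observation that these tools give the whole theorem of \cite{JAL} directly.

\section{Preliminary}
\label{sec:prelim}

\noindent\textbf{Problem Definition.}
There are $K\ge2$ classes, indexed by $[K]=\{1,\dots,K\}$. A classifier $f$ sends an input $\rvx$ to a point of the simplex
$\gP=\{\rvp\in[0,1]^K:\sum_kp_k=1\}$,
whose vertices are the one-hot vectors $\rve_1,\dots,\rve_K$. The loss of prediction $\rvp$ on label $k$ is written $L(\rvp,k)$.

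\vspace{4pt}
\noindent\textbf{Label Noise Model.}
An input $\rvx$ has a true label $y=y(\rvx)$ and is observed with label $k$ with probability $\eta_{\rvx,k}$. The noisy risk is
\[
\gR_L^\eta(f)=\mathbb{E}_{\rvx}\sum_{k=1}^K\eta_{\rvx,k}L(f(\rvx),k).
\]
At each input, the learner therefore faces a weighted sum of the $K$ losses.

\vspace{4pt}
\noindent\textbf{Concave and Convex Functions.}
We use two textbook inequalities \cite[Section~3.1]{Boyd}. If $R$ is concave on $\gP$, then Jensen's inequality gives, for $\rvp\in\gP$,
\begin{equation}
\label{eq:jensen}
R(\rvp)\ge\sum_{j=1}^Kp_jR(\rve_j).
\end{equation}
If $R$ is differentiable and strictly convex on $\R^K$, then for $\rvp\ne\rvv$,
\begin{equation}
\label{eq:tangent}
R(\rvp)>R(\rvv)+\nabla R(\rvv)^\top(\rvp-\rvv).
\end{equation}

\section{Methodology}
\label{sec:method}

We begin by recalling the asymmetric condition. We then state and prove the theorem, compare the proof with the original one, and record its consequences.

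\subsection{Asymmetric Loss Functions}

\begin{Definition}[Asymmetric Condition \cite{ALF}]
\label{def:asym}
Let $w_1,\dots,w_K\ge0$ have a unique largest entry $w_m$. A loss $L$ is asymmetric on these weights if
\[
\operatorname*{arg\,min}_{\rvp\in\gP}\sum_{k=1}^Kw_kL(\rvp,k)
=\operatorname*{arg\,min}_{\rvp\in\gP}L(\rvp,m).
\]
\end{Definition}

In learning with noisy labels, $w_k=\eta_{\rvx,k}$, and $m=y$ whenever the true label is the most likely one to be observed. The condition then says that noise does not change the best prediction at $\rvx$.

\subsection{Asymmetric Mean Square Error}
\label{sec:amse}

For $a\ge1$ and $q>0$, Wang et al.\ \cite{JAL} consider the loss
\begin{equation}
\label{eq:loss}
\begin{aligned}
L(\rvp,k)&=\frac1K\|a\rve_k-\rvp\|_q^q\\
&=\frac1K\Big[(a-p_k)^q+\sum_{j\ne k}p_j^q\Big],\quad\rvp\in\gP.
\end{aligned}
\end{equation}
AMSE is the case $q=2$. Every term in the bracket is smallest at $\rvp=\rve_k$, and the sum over $j\ne k$ vanishes only there. Hence Definition~\ref{def:asym} asks exactly that $\rve_m$ be the unique minimizer on $\gP$ of
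\begin{equation}
\label{eq:R}
R(\rvp)=\sum_{k=1}^Kw_k\|a\rve_k-\rvp\|_q^q .
\end{equation}

\begin{Theorem}[Wang et al.\ \cite{JAL}]
\label{thm:main}
Let $a\ge1$, and let $w_1,\dots,w_K\ge0$ satisfy $w_m>w_n=\max_{i\ne m}w_i$. For $0<q\le1$, the loss \eqref{eq:loss} is always asymmetric on these weights. For $q>1$, it is asymmetric if and only if
\begin{equation}
\label{eq:cond}
w_m(a-1)^{q-1}\ge w_na^{q-1}+\sum_{i\ne m}w_i .
\end{equation}
\end{Theorem}

\begin{proof}
\emph{Case $0<q\le1$.} Since $t^q$ is concave on $[0,\infty)$, \eqref{eq:loss} shows that $R$ is concave on $\gP$. At the vertices,
\[
R(\rve_j)=w_j(a-1)^q+(a^q+1)\sum_{k\ne j}w_k .
\]
So $R(\rve_j)-R(\rve_m)=\delta(w_m-w_j)$, where $\delta=a^q+1-(a-1)^q>0$. By \eqref{eq:jensen}, every $\rvp\in\gP\setminus\{\rve_m\}$ satisfies
\begin{equation}
\label{eq:concave}
R(\rvp)-R(\rve_m)\ge\delta\sum_{j\ne m}p_j(w_m-w_j)>0 .
\end{equation}

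\emph{Case $q>1$.} Now $|t|^q$ is differentiable and strictly convex on $\R$. Since $w_m>0$, the function \eqref{eq:R} has both properties on $\R^K$. Its gradient at $\rve_m$ has entries
\begin{align*}
g_m&=q\sum_{i\ne m}w_i-qw_m(a-1)^{q-1},\\
g_j&=-qw_ja^{q-1}\qquad(j\ne m).
\end{align*}
Thus $g_j\ge g_n$ for all $j\ne m$, and \eqref{eq:cond} says exactly that $g_n\ge g_m$. If it holds, then by \eqref{eq:tangent} every $\rvp\in\gP\setminus\{\rve_m\}$ satisfies
\begin{equation}
\label{eq:convex}
R(\rvp)-R(\rve_m)>\sum_{j\ne m}p_j(g_j-g_m)\ge0 .
\end{equation}
If it fails, then $R$ has slope $g_n-g_m<0$ at $\rve_m$ along the edge towards $\rve_n$, so $\rve_m$ is not a minimizer.
\end{proof}

In \cite{JAL}, the criterion is written as
\[
\frac{w_m}{w_n}\ge
\frac{a^{q-1}+\sum_{i\ne m}\frac{w_i}{w_n}}{(a-1)^{q-1}}\,\mathbb{I}(q>1)
+\mathbb{I}(q\le1).
\]
For $q\le1$ this reads $w_m/w_n\ge1$, which is true by hypothesis. For $q>1$ it is \eqref{eq:cond} divided by $w_n(a-1)^{q-1}$. Theorem~\ref{thm:main} is therefore the same statement, in a form that also covers vanishing denominators. If $w_n=0$, the loss is asymmetric. If $w_n>0$, $a=1$ and $q>1$, it is not.

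\vspace{4pt}
\noindent\textbf{Comparison with the Previous Proof.}
For necessity, the proof in \cite{JAL} bounds $w_m/w_n$ below by the supremum of a ratio along an edge of $\gP$. When $q>1$, it passes to a second ratio by Cauchy's mean value theorem and maximizes that. When $q\le1$, it estimates the first ratio by further inequalities between powers. In our proof, necessity is the sign of one derivative for $q>1$, and there is nothing to prove for $q\le1$.

For sufficiency, the proof in \cite{JAL} must show that moving all the probability of another class to class $m$ never increases $R$, whatever the starting point. This calls for a supremum over two variables, after which a lemma of \cite{ALF} is invoked. Inequalities \eqref{eq:concave} and \eqref{eq:convex} replace both steps. They compare an arbitrary prediction with $\rve_m$ at once, and their strictness gives uniqueness, even when \eqref{eq:cond} holds with equality.

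\vspace{4pt}
\noindent\textbf{Parameter Analysis for AMSE.}
Take $q=2$ and normalize $\sum_kw_k=1$. Then \eqref{eq:cond} becomes
\begin{equation}
\label{eq:margin}
a\,(w_m-w_n)\ge1 .
\end{equation}
In this case $R(\rvp)$ differs from $\|\rvp-a\rvw\|_2^2$ by a constant, where $\rvw=(w_1,\dots,w_K)$. The best prediction is thus the sparsemax of $a\rvw$, and \eqref{eq:margin} is the unit margin criterion of \cite[Proposition~3]{sparsemax}. With ten classes and symmetric noise of rate $0.8$, the gap is $w_m-w_n=0.2-0.8/9=1/9$. This recovers the requirement $a\ge9$ found in \cite{JAL}.

\vspace{4pt}
\noindent\textbf{Excess Risk of AMSE.}
The proof also measures the cost of a prediction other than $\rve_m$. In its notation, put
\[
\gamma=\begin{cases}
\delta(w_m-w_n),&0<q\le1,\\
g_n-g_m,&q>1.
\end{cases}
\]
Theorem~\ref{thm:main} says that the loss is asymmetric exactly when $\gamma\ge0$.

\begin{Corollary}
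\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:main},
\[
R(\rvp)-R(\rve_m)\ge\gamma\,(1-p_m)\quad\text{for all }\rvp\in\gP,
\]
and $\gamma$ is the largest constant with this property.
\end{Corollary}

\begin{proof}
The first inequalities in \eqref{eq:concave} and \eqref{eq:convex} do not use \eqref{eq:cond}. In each of them, every $p_j$ with $j\ne m$ has coefficient at least $\gamma$, which gives the bound. For $q\le1$, equality holds at $\rvp=\rve_n$. For $q>1$, take $\rvp=(1-t)\rve_m+t\rve_n$. Then $1-p_m=t$, and $(R(\rvp)-R(\rve_m))/t\to\gamma$ as $t\downarrow0$.
\end{proof}

Suppose that, at every input, the true label is the unique most likely observed label, and that the weights $w_k=\eta_{\rvx,k}$ give $\gamma\ge\gamma_0>0$. Let $f^*(\rvx)=\rve_{y(\rvx)}$. Taking expectations in Corollary~\ref{cor:sharp} gives, for every classifier $f$,
\[
\mathbb{E}_{\rvx}\big[1-f(\rvx)_y\big]
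\le\frac{K}{\gamma_0}\big(\gR_L^\eta(f)-\gR_L^\eta(f^*)\big).
\]
A classifier whose noisy risk is close to that of $f^*$ therefore puts, on average, almost all of its probability on the true label.

\section{Conclusion}

We have given a short proof of the necessary and sufficient condition of Wang et al.\ for AMSE, with any exponent, to be asymmetric. The concave case follows from the values of the weighted loss at the vertices, and the convex case from its gradient at one vertex. The argument also explains the threshold: it is the point at which the slope from the heaviest label towards the second heaviest changes sign.

\end{document}
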